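\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hY}{\hat{Y}_r}
\newcommand{\tY}{\tilde{Y}_r}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Proof of the Two-Way Rate Region of Compress-Forward without Wyner-Ziv Binning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhong, Abu Al Haija and Vu gave a rate region for the discrete memoryless two-way relay channel that is achieved by compress-forward without binning. In their scheme, each user decodes the other user's message jointly with the compression index after a delay of one block. We give a short, self-contained proof of this theorem for finite alphabets.

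We keep the structure of the scheme but replace its typicality tests. Every possible description of the relay's observation receives an exponential random weight, and the relay and the decoders each maximize a likelihood divided by that weight. The relay then never fails, and the sum over wrong descriptions in the union bound reduces to a marginal probability. The resulting error bound has three terms, one for each inequality that the theorem imposes on a receiver.

The proof needs no typical sets, no covering, packing or conditional typicality lemma, and no elimination of a compression rate. It includes the case of equality in the compression constraints, and a single error analysis serves both the one-way and the two-way relay channels.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} compress-forward (CF) relaying, the relay describes what it hears instead of decoding it. The classical scheme bins the description before sending it. Zhong, Abu Al Haija and Vu \cite{ZAV} showed that the relay of a two-way channel may skip the binning if the users decode message and description jointly. Their main theorem \cite[Theorem 3]{ZAV} gives the rate region of this strategy. The purpose of this paper is a simpler proof of that theorem.

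\subsection{Related work}
We group earlier work into three parts: the single-relay results that we reprove, results for general networks, and the proof techniques that we borrow.

\subsubsection{Channels with one relay}
\begin{itemize}
\item CF with binning is due to Cover and El Gamal \cite{CE}. El Gamal, Mohseni and Zahedi \cite{EMZ} write its rate as a minimum of two terms, and Xie \cite{Xie} studies joint decoding for it. Rankov and Wittneben \cite{RW} apply CF with binning to the two-way channel.
\item Kramer and Hou \cite{KH} and, independently, the authors of \cite{ZAV} remove the binning on the one-way channel, and \cite{ZAV} also treats the two-way channel. These are the shortest earlier proofs that we know for this strategy, and they follow the same plan. A compression rate $R_r$ is introduced and bounded below by the covering lemma. The transmitted sequences are shown to be typical. Three packing estimates give upper bounds on the rates, and finally $R_r$ is eliminated.
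\end{itemize}

\subsubsection{General networks}
\begin{itemize}
\item Avestimehr, Diggavi and Tse \cite{ADT} let a relay map its quantized observation directly to a random codeword. Our relay does the same.
\item Noisy network coding \cite{LKEC} achieves the two-way region without the compression constraints by repeating a long message. Yassaee and Aref \cite{YA} and Hou and Kramer \cite{HK} reach the same rates with short messages, using offset encoding and backward decoding, respectively. These more general results also rest on typicality. We do not use them.
\end{itemize}

\subsubsection{Proofs without typicality}
\begin{itemize}
\item Selecting a description by exponential weights is the finite-alphabet form of the Poisson functional representation of Li and El Gamal \cite{LE}. Li and Anantharam \cite{LA} decode by a likelihood biased with the same weights, and show that their Poisson matching lemma can replace covering and packing. Our selection rule and the form of our decoder come from these papers. Lemma \ref{lem:weights} is a pairwise version of their lemma, which we prove directly. The union bound conditioned on the transmitted signals is also standard \cite{PPV}.
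\item The closest work in technique is that of Liu and Li \cite{LL}, who prove a one-shot coding theorem for acyclic networks and deduce a CF bound for the primitive relay channel. They rank the descriptions, convert the ranks into a probability distribution, and control it by a refinement lemma derived from the generalized Poisson matching lemma. They do not treat the block Markov scheme considered here. Our decoder is a single maximization, and its analysis needs neither ranks nor refinement.
\end{itemize}

\subsection{Summary of main results}
All alphabets are finite. The rate expressions below are those of \cite{ZAV}; the contribution is the proof.
\begin{itemize}
\item For the one-way channel, we derive the rate of CF without binning from one union bound and the law of large numbers (Theorem \ref{thm:one}). The key step is that the bound for a wrong description is linear in its likelihood. Summing over all descriptions therefore gives a marginal probability, and they never have to be counted.
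\item For the two-way channel, we obtain \cite[Theorem 3]{ZAV} by treating each user's own input as part of its channel output (Theorem \ref{thm:two}). As in \cite{ZAV}, every block carries fresh messages, the relay does not bin, and each user recovers both the message and the compression index from two consecutive blocks. Our random codebook and selection rules differ from those of \cite{ZAV}.
\end{itemize}
We do not revisit the Gaussian and fading examples of \cite{ZAV} or its discussion of message repetition.

\section{One-Way Relay Channel}\label{sec:one}

\subsection{Channel model}
A source, a relay and a destination are connected by a discrete memoryless channel $p(y,y_r|x,x_r)$. The relay's input $X_r$ may depend only on its earlier outputs $Y_r$. Messages are uniform. A rate $R\ge 0$ is achievable if, for every $\epsilon>0$, some code has rate at least $R-\epsilon$ and average error probability at most $\epsilon$. Logarithms are to base 2.

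\subsection{Achievable rate without binning}\label{sec:scheme}
Fix a joint distribution
\begin{align}\label{eq:law}
p(x)\,p(x_r)\,p(y,y_r|x,x_r)\,p(\hat y_r|x_r,y_r).
\end{align}
Boldface letters are sequences of length $n$. Applied to sequences, $p$ denotes the $n$-fold product of the relevant marginal or conditional of \eqref{eq:law}. The set of compression indices is $\mathcal K=\hat{\mathcal Y}_r^n$, so that an index $k$ is itself a description and takes the place of $\hat\by_r$ in $p$.

The scheme uses $b$ blocks of length $n$ to carry messages $m_1,\dots,m_{b-1}\in[1:M]$. We set $m_b=1$ and fix an arbitrary $k_0\in\mathcal K$.

\subsubsection{Codebook generation}
For every block $j\in[1:b]$, draw the following, all independently:
\begin{itemize}
\item a codeword $\bx_j(m)\sim p(\bx)$ for each $m\in[1:M]$;
\item a codeword $\bx_{r,j}(k)\sim p(\bx_r)$ for each $k\in\mathcal K$;
\item a weight $T_j(k)$, exponential with mean 1, for each $k\in\mathcal K$.
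\end{itemize}
The weights are part of the codebook and are known to all nodes.

\subsubsection{Encoding}
In block $j$, the source sends $\bx_j(m_j)$ and the relay sends $\bx_{r,j}(k_{j-1})$. After hearing $\by_{r,j}$, the relay selects
\begin{align}\label{eq:relay}
k_j=\argmax_{k\in\mathcal K}\ \frac{p\big(k\,\big|\,\bx_{r,j}(k_{j-1}),\by_{r,j}\big)}{T_j(k)}.
\end{align}

\subsubsection{Decoding}
Let $\hat k_0=k_0$. When block $j+1$ ends, the destination declares
\begin{align}\label{eq:dec}
(\hat m_j,\hat k_j)=\argmax_{(m,k)}\ \frac{L_j(m,k)}{T_j(k)},
\end{align}
where
\begin{align*}
L_j(m,k)=p\big(\by_j,k\,\big|\,\bx_j(m),\bx_{r,j}(\hat k_{j-1})\big)\;p\big(\by_{j+1}\,\big|\,\bx_{r,j+1}(k)\big).
\end{align*}
Ties are broken arbitrarily.

\begin{thm}\label{thm:one}
Suppose that $R\ge0$ and a distribution \eqref{eq:law} satisfy
\begin{align}
R&\le I(X;Y,\hY|X_r),\label{eq:c1}\\
R&\le I(X,X_r;Y)-\Delta,\label{eq:c2}\\
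\Delta&\le I(X_r;Y),\label{eq:c3}
\end{align}
where $\Delta=I(\hY;Y_r|X,X_r,Y)$. Then $R$ is achievable by CF without binning and with joint decoding.

More precisely, fix $b\ge2$ and $0<\eta<1$. Run the above scheme with $M=\lceil 2^{n[(1-\eta)R-\eta]}\rceil$ and with $\hY$ replaced by $\tY$, the result of erasing $\hY$ independently with probability $\eta$. Then the probability, averaged over codebooks, that $(\hat m_j,\hat k_j)\ne(m_j,k_j)$ for some $j<b$ tends to zero as $n\to\infty$.
\end{thm}

\begin{proof}
The proof is given in Appendix \ref{app:one}.
\end{proof}

\begin{rem}
This is \cite[Theorem 1]{ZAV}. The constraint stated there is \eqref{eq:c3}, because $I(\hY;Y_r|X_r)=I(\hY;X,Y|X_r)+\Delta$. The erasure serves only to handle equality in \eqref{eq:c3}. It is a familiar device for adjusting a description; see \cite[Chapter 16]{EK}.
\end{rem}

\begin{rem}
Although $\mathcal K$ contains every sequence, the relay compresses at the usual rate. Write $\bx_r,\by_r$ for its signals in block $j$, and let
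\[
\mathcal C=\{k:\ T_j(k)\le 2^{nR_r}p(k|\bx_r)\}.
\]
The expected size of $\mathcal C$ is at most $2^{nR_r}$. By the proof of Lemma \ref{lem:weights}, $T_j(k_j)$ has mean $p(k_j|\bx_r,\by_r)$ given $(\bx_r,\by_r,k_j)$. By Markov's inequality, the conditional probability that $k_j\notin\mathcal C$ is thus at most $2^{-nR_r}p(k_j|\bx_r,\by_r)/p(k_j|\bx_r)$. This tends to zero in probability if $R_r>I(\hY;Y_r|X_r)$. The proof of Theorem \ref{thm:one} does not use this fact.
\end{rem}

\subsection{Comparison with binning}
With one destination, constraint \eqref{eq:c3} costs nothing. The argument is that of \cite{KH}.

\begin{cor}
For any distribution \eqref{eq:law}, every $R\ge0$ satisfying \eqref{eq:c1} and \eqref{eq:c2} is achievable without binning. These are the rates of CF with binning in the form given in \cite{EMZ}.
\end{cor}

\begin{proof}
If \eqref{eq:c3} holds, apply Theorem \ref{thm:one}. Otherwise \eqref{eq:c2} gives $R<I(X;Y|X_r)$, and Theorem \ref{thm:one} applies with a constant $\hY$.
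\end{proof}

\section{Two-Way Relay Channel}

\subsection{Channel model}
Two users exchange independent uniform messages over a discrete memoryless channel $p(y_1,y_2,y_r|x_1,x_2,x_r)$. User $u\in\{1,2\}$ has input $X_u$, output $Y_u$ and rate $R_u$, and it decodes from its outputs and its own message. The relay is as in Section \ref{sec:one}. Achievability of a rate pair is defined as before, an error being a wrong decision at either user.

\subsection{Achievable rate region without binning}
The scheme is that of Section \ref{sec:scheme} with two senders.

\subsubsection{Codebook generation}
For every block, user $u$ draws $M_u$ independent codewords from $p(\bx_u)$. The relay's codewords and weights are drawn as before.

\subsubsection{Encoding}
In each block, both users send the codewords of their current messages, with the message 1 in block $b$. The relay follows \eqref{eq:relay}.

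\subsubsection{Decoding}
User 1 applies \eqref{eq:dec} with $X=X_2$ and $Y=(X_1,Y_1)$. User 2 applies it with $X=X_1$ and $Y=(X_2,Y_2)$.

\begin{thm}[{\cite[Theorem 3]{ZAV}}]\label{thm:two}
Fix a distribution $p(x_1)p(x_2)p(x_r)p(y_1,y_2,y_r|x_1,x_2,x_r)p(\hat y_r|x_r,y_r)$ on finite alphabets, and let $\Delta_u=I(\hY;Y_r|X_1,X_2,X_r,Y_u)$. Suppose that
\begin{align}\label{eq:tc}
\Delta_1\le I(X_r;Y_1|X_1),\qquad \Delta_2\le I(X_r;Y_2|X_2).
\end{align}
Then every pair of nonnegative rates with
\begin{align}
R_1&\le\min\{I(X_1;Y_2,\hY|X_2,X_r),\ I(X_1,X_r;Y_2|X_2)-\Delta_2\},\label{eq:r1}\\
R_2&\le\min\{I(X_2;Y_1,\hY|X_1,X_r),\ I(X_2,X_r;Y_1|X_1)-\Delta_1\}\label{eq:r2}
\end{align}
is achievable by CF without binning. Each user jointly decodes the other user's message and the compression index of block $j$ at the end of block $j+1$.
\end{thm}

\begin{proof}
The proof is given in Appendix \ref{app:two}.
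\end{proof}

\begin{rem}
The region contains that of CF with binning \cite{RW}, as observed in \cite{ZAV}. In the one-way notation of either user, the conditions of \cite{RW} include \eqref{eq:c1} and $I(\hY;Y_r|X_r,Y)\le I(X_r;Y)$. Since $I(\hY;Y_r|X_r,Y)=\Delta+I(X;\hY|X_r,Y)$, the latter condition gives \eqref{eq:c3}, and adding it to \eqref{eq:c1} gives \eqref{eq:c2}.
\end{rem}

\subsection{Comparison with earlier proofs}
The proof in \cite{ZAV} has five error events. Two of them, failure to find a description and atypicality of the true sequences, have no counterpart here. Rule \eqref{eq:relay} always returns a description, and that description has exactly the intended joint distribution with the signals.

The other three events concern wrong pairs $(m,k)$. They correspond to the three terms of the single bound \eqref{eq:bound}. In \cite{ZAV,KH} each takes its own typicality estimate, and the theorem emerges after $R_r$ is eliminated. Here the exponents of the three terms are already the inequalities \eqref{eq:c1}--\eqref{eq:c3}.

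\begin{rem}
The typicality argument must fit $R_r$ strictly between two bounds, so as written it needs strict inequalities in \eqref{eq:tc}. The present proof also covers equality.
\end{rem}

\begin{rem}
Bound \eqref{eq:bound} holds for every $n$ and $M$. Its two terms that contain $M-1$ add up to an expression of the same form as the primitive relay bound in \cite[Corollary 7]{LL}, without the logarithmic factor caused there by refinement. The remaining term pays for decoding $k_j$, which is needed in the next block.
\end{rem}

\section{Conclusion}
For finite alphabets, the rate region of CF without binning follows from one property of exponential variables, a union bound and the law of large numbers. Because the relay and the decoders use the same weights, the descriptions can be summed out of the union bound and no compression rate enters the analysis. The two-way theorem is then the one-way theorem applied once for each user.

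\appendices

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

\begin{lem}\label{lem:weights}
Let $q$ be a pmf on a finite set, let the $T(k)$ be independent exponential variables with mean 1, and let $K=\argmax_k q(k)/T(k)$. Then $K\sim q$. Moreover, if $q(k)>0$, $l\ne k$ and $c\ge0$, then
\[
P\{T(l)\le c\,T(k)\mid K=k\}\le c\,q(k).
\]
\end{lem}

\begin{proof}
The maximizer is almost surely unique and has positive mass under $q$. Let $q(k)>0$. Given $T(k)=t$, the event $K=k$ says that $T(l)>t\,q(l)/q(k)$ for all $l\neq k$. Hence
\[
P\{K=k,\ T(k)\in dt\}=e^{-t}\prod_{l\ne k}e^{-t\,q(l)/q(k)}\,dt=e^{-t/q(k)}\,dt.
\]
So $P\{K=k\}=q(k)$ and $E[T(k)\mid K=k]=q(k)$. Given $K=k$ and $T(k)=t$, the variable $T(l)$ is an exponential conditioned to exceed a constant. Its density is therefore at most 1, and $T(l)\le ct$ has probability at most $ct$. Now average over $t$.
\end{proof}

\subsection{The error bound}
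This part holds for any distribution \eqref{eq:law} and any $n$ and $M$.

The transmissions do not depend on the decoder's decisions, and the first wrong decision is made with $\hat k_{j-1}=k_{j-1}$. It is therefore enough to fix $j<b$, put the true $k_{j-1}$ into $L_j$, and bound the probability of the event
\[
\mathcal E=\Big\{\frac{L_j(m,k)}{T_j(k)}\ge\frac{L_j(m_j,k_j)}{T_j(k_j)}\ \text{ for some }(m,k)\ne(m_j,k_j)\Big\}.
\]
We drop the subscript $j$ and mark block $j+1$ by a prime. Write $(m^*,k^*)$ for the true pair and $\bx,\bx_r,\bx_r'$ for the transmitted codewords. Put $L^*=L(m^*,k^*)$ and $q(k)=p(k|\bx_r,\by_r)$.

The codebook of a block is independent of the indices that select from it. So $(\bx,\bx_r,\by_r,\by)$ and $(\bx_r',\by')$ each have the product distribution $p$. The weights $T$ are independent of the first tuple, so by Lemma \ref{lem:weights} the tuple $(\bx,\bx_r,\by_r,\by,k^*)$ also has the product distribution $p$. In particular, $L^*>0$ almost surely.

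Let $\mathcal F$ consist of $m_j,m_{j+1},k_{j-1},k_j$ and all signals sent and received in the two blocks. A value of $\mathcal F$ places no condition on the untransmitted codewords of these blocks, and it constrains $T$ only through the event that $k^*$ maximizes $q/T$. Given $\mathcal F$, those codewords thus keep their independent original distributions, and $T$ is independent of them and distributed as in Lemma \ref{lem:weights} given $K=k^*$.

Condition on $\mathcal F$ and on these codewords. A wrong pair $(m,k)$ causes $\mathcal E$ exactly when $T(k)\le T(k^*)L(m,k)/L^*$. The probability of this is at most
\[
\frac{L(m,k)}{L^*}\quad\text{if }k=k^*,\qquad\qquad q(k^*)\,\frac{L(m,k)}{L^*}\quad\text{if }k\ne k^*.
\]
In the first case the weights cancel, and an indicator $\mathbf 1\{a\ge1\}$ is at most $a$. The second case is Lemma \ref{lem:weights}.

Next, average over the untransmitted codewords. For $m\ne m^*$ this turns $p(\by,k|\bx(m),\bx_r)$ into $p(\by,k|\bx_r)$, and for $k\ne k^*$ it turns $p(\by'|\bx_r'(k))$ into $p(\by')$. Sum over the wrong pairs, using $\sum_{k\neq k^*}p(\by,k|\cdot)\le p(\by|\cdot)$:
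\begin{align}
P(\mathcal E|\mathcal F)&\le\frac{(M-1)\,p(\by,k^*|\bx_r)\,p(\by'|\bx_r')}{L^*}
+\frac{q(k^*)\,p(\by')}{L^*}\Big[p(\by|\bx,\bx_r)+(M-1)\,p(\by|\bx_r)\Big]\nonumber\\
&=(M-1)A+CD+(M-1)BCD.\label{eq:bound}
\end{align}
Here we substituted $L^*=p(\by|\bx,\bx_r)\,p(k^*|\bx,\bx_r,\by)\,p(\by'|\bx_r')$ and set
\[
A=\frac{p(\by,k^*|\bx_r)}{p(\by,k^*|\bx,\bx_r)},\quad
B=\frac{p(\by|\bx_r)}{p(\by|\bx,\bx_r)},\quad
C=\frac{p(\by')}{p(\by'|\bx_r')},\quad
D=\frac{p(k^*|\bx_r,\by_r)}{p(k^*|\bx,\bx_r,\by)}.
\]
The middle term $CD$ comes from the pairs $(m^*,k)$ with $k\ne k^*$, and only from them.

\subsection{The limit}
Now use the description $\tY$, and let $r=(1-\eta)R-\eta$, so that $M-1<2^{nr}$. Since the erasure is independent of everything else,
\[
I(\tY;Y_r|X,X_r,Y)=(1-\eta)\Delta,\qquad I(X;Y,\tY|X_r)\ge(1-\eta)I(X;Y,\hY|X_r).
\]
Each of $A,B,C,D$ is a product of $n$ i.i.d.\ factors. By the law of large numbers, $\frac1n\log$ of them converges in probability to
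\[
-I(X;Y,\tY|X_r),\qquad -I(X;Y|X_r),\qquad -I(X_r;Y),\qquad (1-\eta)\Delta,
\]
respectively. For $D$ we used that $\tY$ depends on $(X,X_r,Y,Y_r)$ only through $(X_r,Y_r)$. The three terms of \eqref{eq:bound} therefore have exponents at most
\begin{align*}
r-I(X;Y,\tY|X_r)&\le-\eta&&\text{by \eqref{eq:c1}},\\
(1-\eta)\Delta-I(X_r;Y)&\le-\eta\,I(X_r;Y)&&\text{by \eqref{eq:c3}},\\
r+(1-\eta)\Delta-I(X,X_r;Y)&\le-\eta&&\text{by \eqref{eq:c2}}.
\end{align*}
If $I(X_r;Y)>0$, all three terms tend to zero in probability.

If $I(X_r;Y)=0$, the middle term can be deleted. Indeed, \eqref{eq:c3} then forces $\Delta=0$. These two equalities give, almost surely and for every $k$,
\[
p(\by'|\bx_r'(k))=p(\by'),\qquad p(k|\bx,\bx_r,\by)=q(k).
\]
So $L(m^*,\cdot)$ is a positive multiple of $q$. By \eqref{eq:relay}, $k^*$ is then the unique maximizer of $L(m^*,k)/T(k)$, and no pair $(m^*,k)$ can cause $\mathcal E$.

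In both cases $P(\mathcal E|\mathcal F)\to0$ in probability, and $P(\mathcal E)\to0$ by bounded convergence. Summing over the $b-1$ values of $j$ proves the second assertion of the theorem. Some codebook does at least as well as the average, and its rate is at least $\frac{b-1}{b}\,r$. Taking $b$ large and $\eta$ small proves the first. \hfill$\square$

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
Fix $b\ge2$ and $0<\eta<1$. Run the two-way scheme with the description $\tY$ and with $M_u=\lceil2^{n[(1-\eta)R_u-\eta]}\rceil$.

In the random code, the symbols sent by user 1 are i.i.d.\ $p(x_1)$. They are independent of the messages and codebooks of user 2 and of the relay's codewords and weights, so they may be regarded as part of the channel. User 2, the relay and the decoder of user 1 are then running exactly the scheme of Section \ref{sec:scheme} on the memoryless one-way channel
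\[
X=X_2,\qquad Y=(X_1,Y_1),\qquad p(y,y_r|x,x_r)=p(x_1)\,p(y_1,y_r|x_1,x_2,x_r).
\]
For this channel $\Delta=\Delta_1$. Because $X_1$ is independent of $(X_2,X_r)$,
\begin{align*}
I(X;Y,\hY|X_r)&=I(X_2;Y_1,\hY|X_1,X_r),\\
I(X,X_r;Y)&=I(X_2,X_r;Y_1|X_1),\\
I(X_r;Y)&=I(X_r;Y_1|X_1).
\end{align*}
Thus \eqref{eq:r2} and the first constraint in \eqref{eq:tc} are \eqref{eq:c1}--\eqref{eq:c3} with $R=R_2$. By Theorem \ref{thm:one}, the average error probability of user 1 tends to zero. Exchanging the users gives the same conclusion for user 2 in the same random code. Hence some codebook makes the sum of the two error probabilities as small as desired. Taking $b$ large and $\eta$ small completes the proof. \hfill$\square$

\end{document}
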